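\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{The optimal sample size for estimating a function of the gamma scale parameter with bounded variance and vanishing bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a gamma population with known shape $\alpha$, and a smooth function $g$ of the scale $\beta$ with nonvanishing derivative and at most polynomial growth. For estimating $g(\beta)$ with variance at most $b$, the quantity $n^*=\{\beta g'(\beta)\}^2/(\alpha b)$ is customarily called the optimal sample size. We ask what the optimal sample size is when the bias need only tend to zero. Let the variance be at most $b$ and the absolute bias at most $h$ for every $\beta$, where $h\to0$ and $h^2/b\to\infty$. The least expected sample size at a given $\beta$ is then asymptotic to $n^\circ=2n^*(b/h^2)\log(h^2/b)$. If $\beta$ is drawn from any density, the best possible limit law of the expected sample size divided by $n^\circ$ is that of $U^{-2}$, with $U$ uniform on $(0,1)$, and an explicit sequential rounding procedure attains it. We also find the best law when the expected sample size is capped at a multiple of $n^*$. For $h=b^\gamma$ with $0<\gamma<1/2$, an integral test determines the rates attainable at almost every $\beta$, and the set on which the exponent of $n^*$ cannot be lowered has least possible Hausdorff dimension $2\gamma$. If the bias may vanish arbitrarily slowly, any order larger than $\log(1/b)$ suffices at almost every $\beta$, while the order $\log(1/b)$ suffices at none. The saving cannot be uniform, since $n^*$ remains an asymptotic lower bound on average over every interval.
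\end{abstract}

\section{Introduction}

The gamma distribution is a standard model for lifetimes and other positive measurements. When its shape $\alpha$ is known, the quantities that an experimenter reports, such as a mean life, a rate or a survival probability, are functions $g(\beta)$ of the scale $\beta$. The precision of their estimators depends on $\beta$, so a precision fixed in advance generally calls for sequential sampling.

Such problems have a long history. Birnbaum and Healy (1960) obtained estimators with prescribed variance from two-stage samples; Woodroofe (1977) derived second-order approximations for purely sequential rules; Grambsch (1983) studied stopping on the observed Fisher information; Tahir (1989) bounded the local minimax regret in exponential families; and Zacks and Khan (2011) and Mahmoudi and Roughani (2015) treated fixed-width and bounded risk estimation of the gamma scale. More recently, Hu, Alanazi and Wang (2023) formulated \textit{bounded variance point estimation} of a general $g(\beta)$, in which the variance of the estimator is to be at most a small number $b$. They take
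\begin{equation}\label{nstar}
n^*=n^*(\beta)=\frac{v(\beta)}{b},\qquad v(\beta)=\frac{\{\beta g'(\beta)\}^2}{\alpha},
\end{equation}
as the optimal sample size, and assess a plug-in stopping rule against it.

This criterion restricts the variance alone. It therefore controls reproducibility: two independent repetitions of the study differ by at most $2b$ in mean square. A constant estimator satisfies it, so the bias must be restricted as well. For unbiased estimators, the inequality of Wolfowitz (1947) shows that $n^*$ is a lower bound on the expected sample size. Plug-in estimators are not unbiased, however, and this suggests a question. \textit{If the variance must be at most $b$ for every $\beta$, and the bias need only be small, how many observations are required?}

Two other lines of work bear on it. For experiments of fixed size, Low (1995) and Derumigny and Schmidt-Hieber (2023) gave lower bounds on the variance under a bound on the bias. In a regular one-parameter model, such bounds show that a vanishing bias brings no first-order reduction of the largest variance. On the other hand, rounding can make an estimator nearly constant. Hammersley (1950) and Robbins (1970) exploited this for a mean known to be an integer. Impagliazzo et al.\ (2022) used rounding to a randomly shifted grid to make estimates replicable, and Hopkins et al.\ (2024) gave an adaptive version whose sample size is governed by the distance to the nearest rounding boundary. That algorithm is the closest precursor of ours. Its guarantee concerns the probability that two runs agree, averaged over a shared random shift, and its sample size is determined up to constant factors.

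In this paper we impose the variance bound exactly, at every $\beta$, and answer the question with sharp constants. Let the absolute bias be at most $h$, where $h\to0$ and $h^2/b\to\infty$. Under condition \eqref{A} on $g$, the least expected sample size at a given $\beta$ is asymptotic to
\begin{equation}\label{ncirc}
n^\circ=n^\circ(\beta)=\frac{2v(\beta)}{h^2}\log\frac{h^2}{b}=o(n^*).
\end{equation}
No procedure achieves this at all $\beta$ at once. For $x\ge1$, the largest limiting proportion of parameter values that can be served with at most $xn^\circ$ expected observations is
\[
(1-M^{-1/2})(1-x^{-1/2}),
\]
where $Mn^*$, with $1<M\le\infty$, is the most that we are willing to spend at any parameter value. For each $M$, one family of procedures is optimal for all $x$ simultaneously.

We then fix $\beta$ and let $b\to0$. Classical superefficiency is confined to a null set of parameters (Le Cam, 1953). Here it is the set on which $n^*$ is needed that can be made null, and for $h=b^\gamma$ we determine the least Hausdorff dimension of the set on which its exponent cannot be lowered. There is no conflict with the classical theory, because our mean squared error may be as large as $h^2+b$. The pointwise results are modeled on the theorems of Khintchine and Jarn\'{\i}k in Diophantine approximation, and on their extension to well-distributed systems of points by Baker and Schmidt (1970). Cover (1973) gave an early example of a sequential problem solved outside a null set.

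Section \ref{Proc} gives two information inequalities, the procedure, and a bound on its sample size. Section \ref{Opt} contains the optimality theorems. Section \ref{Illu} specializes them to particular functions, and Section \ref{Conc} concludes.

\section{Preliminaries and sequential estimation}\label{Proc}

Let $X_1,X_2,\ldots$ be independent $\Gamma(\alpha,\beta)$ observations, with $\alpha$ known and $\beta>0$ unknown. Write $S_n=\sum_{i\le n}X_i$ and $\hat\beta_n=S_n/(n\alpha)$. We assume throughout that, for some constants $a,C>0$,
\begin{equation}\label{A}
g\in C^1(0,\infty),\qquad g'(\beta)\ne0,\qquad |g(\beta)|\le C(\beta^{a}+\beta^{-a})\quad\text{for all }\beta>0.
\end{equation}
The growth bound follows from the condition that Hu, Alanazi and Wang (2023) place on $g''$, by integrating twice.

We use $\beta$ and $\lambda=g(\beta)$ interchangeably as the parameter. Null sets, absolute continuity, Baire category and Hausdorff dimension are the same on both scales. The letter $K$ denotes a compact interval of values of $\beta$, the letter $I$ a compact interval of values of $\lambda$, and $|\cdot|$ Lebesgue measure on the $\lambda$ scale. Positive constants $c,C$ may change from line to line, and never depend on $b$.

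The Kullback--Leibler divergence of $\Gamma(\alpha,y)$ from $\Gamma(\alpha,u)$ is
\[
D(y,u)=\alpha\{y/u-1-\log(y/u)\}.
\]
It increases as either argument moves away from the other. We need three facts about it:
\begin{align}
&D(y,u)=\{1+o(1)\}\frac{\{g(y)-g(u)\}^2}{2v(y)} &&\text{as }u-y\to0,\text{ uniformly in }y\in K,\label{local}\\
&D(y,u)\ge c\log\left[1+\{g(y)-g(u)\}^2\right] &&\text{for }y\in K,\ u>0,\label{global}\\
&\Prob_\beta\{nD(\hat\beta_n,\beta)\ge x\}\le2e^{-x} &&\text{for }x\ge0.\label{chernoff}
\end{align}
The first is Taylor's theorem, and the third is Chernoff's bound applied to each tail. For the second, $D(y,u)\ge c(y-u)^2$ when $u$ lies in a compact set, where $g$ is Lipschitz. Outside a large compact set $D(y,u)\ge c(1+|\log u|)$, and the growth bound in \eqref{A} applies.

A \textit{procedure} $(N,T)$ consists of a possibly randomized stopping time $N$, finite almost surely under every $\beta$, and an estimator $T$ based on the stopped data. Let $\cC(b,h)$ be the class of procedures such that
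\begin{equation}\label{class}
\V_\beta[T]\le b\quad\text{and}\quad|\E_\beta[T]-g(\beta)|\le h\qquad\text{for every }\beta>0.
\end{equation}
Write $\mu(\lambda)=\E_\beta[T]$. Note that $\E_\beta[N]=\sum_{n\ge0}\Prob_\beta(N>n)$ is lower semicontinuous in $\beta$, as each term is continuous.

All our lower bounds come from the next lemma. Its first part is a sequential Hellinger bound, of the kind found in Derumigny and Schmidt-Hieber (2023, Lemma 2.1). Its second part is an integrated form of Wolfowitz's inequality.

\begin{lemma}\label{Lem1}
If $\V_\beta[T]\le b$ for all $\beta$, then for $\lambda=g(\beta)$ and $\lambda'=g(\beta')$,
\begin{equation}\label{two}
|\mu(\lambda')-\mu(\lambda)|\le2\sqrt b\,\exp\left\{\tfrac12D(\beta,\beta')\E_\beta[N]\right\}.
\end{equation}
If $(N,T)\in\cC(b,h)$, then for $\lambda_1<\lambda_2$,
\begin{equation}\label{wolf}
|\mu(\lambda_2)-\mu(\lambda_1)|\le\int_{\lambda_1}^{\lambda_2}\left(\E_\beta[N]/n^*\right)^{1/2}d\lambda.
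\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right-hand sides are finite. Let $R$ be the likelihood ratio of the stopped data for $\beta'$ against $\beta$. Wald's identity gives $\E_\beta[\log R]=-D(\beta,\beta')\E_\beta[N]$, so $\E_\beta[\sqrt R]\ge\exp\{-\frac12D(\beta,\beta')\E_\beta[N]\}$ by Jensen's inequality. By the triangle and Cauchy--Schwarz inequalities,
\[
|\mu(\lambda')-\mu(\lambda)|\,\E_\beta[\sqrt R]\le\E_\beta\left[|T-\mu(\lambda)|\sqrt R\right]+\E_\beta\left[|T-\mu(\lambda')|\sqrt R\right]\le\V_\beta^{1/2}[T]+\V_{\beta'}^{1/2}[T].
\]
This proves \eqref{two}.

The score of the stopped data with respect to $\lambda$ is $Z_\lambda=(S_N/\beta-N\alpha)/\{\beta g'(\beta)\}$. Where $\E_\beta[N]<\infty$, Wald's identities give $\E_\beta[Z_\lambda]=0$ and $\E_\beta[Z_\lambda^2]=\E_\beta[N]/v(\beta)$. Since $\E_\beta[T^2]$ is locally bounded, $\E_\beta|TZ_\lambda|$ is integrable over $[\lambda_1,\lambda_2]$. Writing the difference of the two likelihoods as the integral of the derivative and applying Fubini's theorem, we obtain
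\[
\mu(\lambda_2)-\mu(\lambda_1)=\int_{\lambda_1}^{\lambda_2}\E_\beta[TZ_\lambda]\,d\lambda=\int_{\lambda_1}^{\lambda_2}\mathsf{Cov}_\beta(T,Z_\lambda)\,d\lambda.
\]
The Cauchy--Schwarz inequality now gives \eqref{wolf}.
\end{proof}

In particular, every procedure in $\cC(b,h)$ satisfies
\begin{equation}\label{avg}
\int_I\left(\E_\beta[N]/n^*\right)^{1/2}d\lambda\ge|I|-2h.
\end{equation}
Hence the average of $\E_\beta[N]/n^*$ over $I$ is at least $1-o(1)$ as $h\to0$. This leaves open the possibility of concentrating the cost on a small part of $I$, and our procedure does so.

Choose $0<w<\eta\le1$ with $b\le\eta^2$. Let $\phi$ be the continuous staircase that equals $2i\eta$ on the \textit{plateau} $|\lambda-2i\eta|\le\eta-w$, for each integer $i$, and is linear on the \textit{ramps} between plateaus. Then $|\phi(\lambda)-\lambda|\le\eta-w$, and $\phi$ has Lipschitz constant $\eta/w$. Put $G=\phi\circ g$. We sample in groups of size $m=\lceil\eta^{-2}\rceil$, and let $J$ be the first $j\ge1$ such that
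\begin{equation}\label{SR}
\{G(\hat\beta_{jm})-G(u)\}^2\le\frac b2+\frac{b}{4j^2(j+1)}\exp\left\{(j-1)mD(\hat\beta_{jm},u)\right\}\quad\text{for all }u>0.
\end{equation}
The procedure $\cP(b,\eta,w)$ takes $N=Jm$ and $T=G(\hat\beta_N)$. It stops once every value $u$ that would lead to a noticeably different report has become sufficiently unlikely. Bounding a loss by a likelihood ratio statistic in this way follows the e-posterior risk bounds of Gr\"unwald (2023).

Let $d(\beta)$ be the distance from $g(\beta)$ to the union of the ramps, and set
\[
\delta=\delta(\beta)=\max\left\{d(\beta),\frac w\eta\sqrt{\frac b2}\right\},\qquad\tau=\frac{\eta^2}{\delta^2}\ge1,\qquad\Lambda=\log\frac{\eta^2}b+3\log\tau.
\]

\begin{theorem}\label{ThmP}
Assume \eqref{A}, and consider the procedure $\cP(b,\eta,w)$.
\begin{enumerate}
\item[(i)] For every $\beta>0$, $\E_\beta[N]<\infty$ and $\E_\beta[\{T-G(\beta)\}^2]\le b$. Hence the procedure belongs to $\cC(b,h)$ whenever $\eta-w+\sqrt b\le h$.
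\item[(ii)] Given $K$ and $\varepsilon>0$, there is $c>0$ such that, when $\eta$ and $b/\eta^2$ are small enough,
\begin{equation}\label{tail}
\Prob_\beta(J>j)\le2e^{-cj/\tau}\qquad\text{for all }\beta\in K,\ j\ge2(1+\varepsilon)v(\beta)\tau\Lambda.
\end{equation}
Consequently, as $\eta\to0$ and $b/\eta^2\to0$, uniformly in $\beta\in K$ and in $w$,
\begin{equation}\label{cost}
\E_\beta[N]\le\{1+o(1)\}\,2v(\beta)\Lambda/\delta^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K'$ be a compact interval containing $K$ in its interior. Take $y\in K'$ and $u>0$, and put $\Delta=|g(y)-g(u)|$. If $\Delta\le\delta(y)$, then $\{G(y)-G(u)\}^2\le b/2$, either because both points lie on one plateau or by the Lipschitz bound. For every $u$, Bernoulli's inequality and \eqref{global} give
\[
\{G(y)-G(u)\}^2\le(\Delta+2\eta)^2\le5\eta^2(1+\Delta^2/\eta^2)\le5\eta^2(1+\Delta^2)^m\le5\eta^2e^{C_1mD(y,u)},
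\]
where $C_1$ depends only on $K'$, $g$ and $\alpha$. Therefore \eqref{SR} holds at stage $j$ if $y=\hat\beta_{jm}\in K'$ and
\begin{equation}\label{suff}
(j-1-C_1)\,m\inf\{D(y,u):\Delta>\delta(y)\}\ge\log(\eta^2/b)+\log(40j^3).
\end{equation}

(i) For fixed $b,\eta,w$, the infimum is bounded away from zero on $K'$ by \eqref{global}. So for $\beta\in K$ and all large $j$ we have $\Prob_\beta(J>j)\le\Prob_\beta(\hat\beta_{jm}\notin K')$, which decays geometrically by \eqref{chernoff}. As $K$ is arbitrary, $\E_\beta[N]<\infty$ for every $\beta$. Integrating the tail bound \eqref{chernoff} gives
\[
\E_\beta\left[\exp\{(j-1)mD(\hat\beta_{jm},\beta)\}\right]\le2j-1.
\]
Now put $u=\beta$ in \eqref{SR} at $j=J$, and bound the last term by its sum over all $j$. This yields
\[
\E_\beta[\{T-G(\beta)\}^2]\le\frac b2+\sum_{j\ge1}\frac{b}{2j(j+1)}=b.
\]
Thus the variance is at most $b$, and the absolute bias is at most $\eta-w+\sqrt b$.

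(ii) Choose $\theta>0$ with $(1-3\theta)(1+\varepsilon)>1$. For $\beta\in K$, consider the event that $y=\hat\beta_{jm}$ satisfies $|g(y)-g(\beta)|\le\theta\delta(\beta)$. By \eqref{local}, \eqref{chernoff} and the monotonicity of $D$, its complement has probability at most $2\exp(-cjm\delta^2)\le2e^{-cj/\tau}$.

On this event $\delta(y)\ge(1-\theta)\delta(\beta)$, because $\delta$ is $1$-Lipschitz in $\lambda$. Since $\delta\le\eta$, for small $\eta$ we also have $y\in K'$ and, by \eqref{local} and monotonicity,
\[
m\inf\{D(y,u):\Delta>\delta(y)\}\ge\frac{1-3\theta}{2v(\beta)\tau}.
\]
Write $j=2v(\beta)\tau z$. As $\tau\ge1$, condition \eqref{suff} follows from $(1-3\theta)z\ge\Lambda+3\log z+C$. This holds for all $z\ge(1+\varepsilon)\Lambda$ once $\Lambda$ is large, which proves \eqref{tail}. Summing over $j$ gives $\E_\beta[J]\le2(1+\varepsilon)v(\beta)\tau\Lambda+O(\tau)$. Since $m\sim\eta^{-2}$, $\Lambda\to\infty$ and $\varepsilon$ is arbitrary, \eqref{cost} follows.
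\end{proof}

\section{Optimality properties}\label{Opt}

From now on $h=h(b)$ satisfies
\begin{equation}\label{regime}
h\to0\quad\text{and}\quad L=\log(h^2/b)\to\infty\qquad\text{as }b\to0.
\end{equation}
A \textit{family} consists of one procedure from $\cC(b,h(b))$ for each small $b$.

\subsection{The distribution of the sample size over the parameter space}

We say that a family has \textit{cap} $M\in[1,\infty]$ if
\[
\limsup_{b\to0}\ \sup_{\beta\in K}\ \E_\beta[N]/n^*(\beta)\le M\qquad\text{for every }K.
\]
Every family has cap $\infty$. For $x>0$, define
\[
F_M(x)=(1-M^{-1/2})\max\{1-x^{-1/2},0\}.
\]

\begin{theorem}\label{Thm1}
Assume \eqref{A} and \eqref{regime}, and let $b\to0$.
\begin{enumerate}
\item[(i)] For each $\beta>0$, $\ \inf\{\E_\beta[N]:(N,T)\in\cC(b,h)\}\sim n^\circ(\beta)$.
\item[(ii)] For every family with cap $M$, every absolutely continuous probability distribution $\Pi$ on $(0,\infty)$, and every $x>0$,
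\begin{equation}\label{law}
\limsup_{b\to0}\ \Pi\{\beta:\E_\beta[N]\le xn^\circ(\beta)\}\le F_M(x).
\end{equation}
\item[(iii)] For each $M\in(1,\infty]$ there is a family with cap $M$ for which the probability in \eqref{law} converges to $F_M(x)$, for all such $\Pi$ and $x$. For $M=\infty$ one may take $\cP(b,h,h/L)$.
\end{enumerate}
\end{theorem}

Here $F_\infty$ is the distribution function of $U^{-2}$, with $U$ uniform on $(0,1)$. The distribution $\Pi$ serves only to measure sets of parameter values, and the procedures do not use it.

\begin{proof}
\textit{Lower bounds.} Fix $I$, $x>0$ and $\theta\in(0,1)$. Put
\[
r=\theta h/\sqrt x,\qquad H=\{\lambda\in I:\E_\beta[N]\le xn^\circ\},\qquad O=H+[-r,r].
\]
By lower semicontinuity $H$ is compact, so $O$ is a finite union of disjoint closed intervals of length at least $2r$. If $\lambda\in H$ and $|\lambda'-\lambda|\le r$, then \eqref{local} gives $D(\beta,\beta')\E_\beta[N]\le\{\theta^2+o(1)\}L\le\theta L$ for small $b$. By \eqref{two},
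\begin{equation}\label{flat}
|\mu(\lambda')-\mu(\lambda)|\le2he^{-(1-\theta)L/2}.
\end{equation}

Let $[p,p+\ell]$ be a component of $O$. Start from $\lambda_1=p+r\in H$, let $\lambda_{i+1}$ be the largest point of $H$ not exceeding $\lambda_i+2r$, and stop on reaching $p+\ell-r$. Since $\lambda_{i+2}>\lambda_i+2r$, there are at most $\ell/r$ such points. The intervals $[\lambda_i-r,\lambda_i+r]$ cover the component, and consecutive ones meet. So \eqref{flat} gives
\begin{equation}\label{flat2}
|\mu(p+\ell)-\mu(p)|\le\varepsilon_b\ell,\qquad\varepsilon_b=4(h/r)e^{-(1-\theta)L/2}\to0.
\end{equation}
The bias bound gives $\mu(p+\ell)-\mu(p)\ge\ell-2h$, and therefore
\[
2r\le\ell\le2h/(1-\varepsilon_b).
\]
If $x<\theta^2$, this is impossible for small $b$, so $H$ is empty for every procedure in $\cC(b,h)$. This proves the lower bound in (i), and \eqref{law} for $x<1$.

Let $x\ge1$. The set $H$ misses a length $r$ at both ends of each component, so
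\[
|H|\le\{1-\theta x^{-1/2}+o(1)\}\,|O|.
\]
Let $I'=I+[-r,r]$, which contains $O$. If $M<\infty$, we bound the increase of $\mu$ across $I'$ by using \eqref{flat2} on $O$ and \eqref{wolf} on the rest:
\[
|I'|-2h\le\varepsilon_b|O|+\{\sqrt M+o(1)\}(|I'|-|O|).
\]
Hence $|O|\le(1-M^{-1/2})|I|+o(1)$, which is trivially true for $M=\infty$ as well. Letting $\theta\uparrow1$ gives $\limsup|H|\le F_M(x)|I|$. Approximating the density of $\Pi$ on the $\lambda$ scale in $L^1$ by nonnegative step functions proves (ii).

\medskip
\textit{Attainment for $M=\infty$.} Since $h/L\ge\sqrt b$, the procedure $\cP(b,h,h/L)$ belongs to $\cC(b,h)$. For fixed $t\in(0,1)$ and $K$, \eqref{cost} gives
\begin{equation}\label{plateau}
\E_\beta[N]\le\{1+o(1)\}\,n^\circ(\beta)\,h^2/d(\beta)^2\qquad\text{uniformly on }\{\beta\in K:d(\beta)\ge th\}.
\end{equation}
The set $\{d\ge th\}$ has period $2\eta\to0$ in $\lambda$, and fills a fraction $(\eta-w-th)/\eta\to1-t$ of each period. Its $\Pi$-measure therefore tends to $1-t$. Letting $t\downarrow x^{-1/2}$ and using (ii) proves (iii) for $M=\infty$.

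For the upper bound in (i), subtract a constant from $g$ so that $g(\beta)=0$ at the given $\beta$, and add it back to the estimate. Then $d(\beta)=h-h/L$, and \eqref{plateau} applies.

\medskip
\textit{Attainment for $1<M<\infty$.} Take
\[
\eta=\frac{h-\sqrt b}{1-M^{-1/2}},\qquad w=\frac{\eta}{\sqrt M}.
\]
Then $\phi$ has Lipschitz constant $\sqrt M$ and $|G-g|\le h-\sqrt b$, and the fraction filled by $\{d\ge th\}$ tends to $(1-M^{-1/2})(1-t)$. So it suffices to construct procedures that have cap $M$, satisfy \eqref{plateau}, and estimate $G(\beta)$ with mean squared error at most $b$ for all $\beta$.

Fix $\varepsilon\in(0,1/2)$ and compact intervals $K,K_1,K_2$, each in the interior of the next. Put $k=\lceil L^2\rceil$, and note that
\begin{equation}\label{km}
km=o(1/b),\qquad\log(1/b)=L+\log h^{-2}=o(km).
\end{equation}
Run $\cP(\varepsilon b,\eta,w)$, with number of groups $J$, and write $y=\hat\beta_{km}$. If $J>k$ and $y\in K_1$, we \textit{switch} after group $k$. That is, we draw $n=\lceil(1+2\varepsilon)Mv(y)/b\rceil$ new observations, let $\tilde\beta$ be the point of $K_2$ nearest to their maximum likelihood estimate, and report $G(\tilde\beta)$. Otherwise we let the original procedure finish.

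Outcomes without a switch contribute at most $\varepsilon b$ to the mean squared error, by Theorem \ref{ThmP}(i). For the others, suppose first that $\beta\in K_2$. The new maximum likelihood estimate is unbiased given $y$, with variance $\beta^2/(n\alpha)$ and fourth central moment $O(n^{-2})$. The mean value theorem and the uniform continuity of $g'$ on $K_2$ then give
\[
\E_\beta\left[\{G(\tilde\beta)-G(\beta)\}^2\mid y\right]\le M\{v(\beta)+o(1)\}/n.
\]
Also $y\to\beta$ in probability, uniformly on $K_2$, and $v(\beta)/v(y)$ is bounded for $y\in K_1$. So switching contributes at most $\{1+o(1)\}b/(1+2\varepsilon)$, which is less than $(1-\varepsilon)b$ for small $b$.

Suppose next that $\beta\notin K_2$, and put $D_\beta=\min_{z\in K_1}D(z,\beta)\ge c$. A switch has probability at most $2e^{-kmD_\beta}$ by \eqref{chernoff}, and its squared error is at most $Ce^{CD_\beta}$ by \eqref{global}. The product is $o(b)$ uniformly in $\beta\notin K_2$, by \eqref{km}. Thus for small $b$ the mean squared error is at most $b$ for every $\beta>0$.

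The total sample size satisfies
\[
N\le km+n\,\mathbb I(y\in K_1)+Jm\,\mathbb I(y\notin K_1).
\]
Let $\beta\in K$. Since $\delta^2\ge\varepsilon b/(2M)$, \eqref{tail} gives $\E_\beta[(Jm)^2]=O(b^{-4})$, while $\Prob_\beta(y\notin K_1)\le2e^{-ckm}$. By the Cauchy--Schwarz inequality and \eqref{km}, the last term has mean $o(1)$. Hence $\E_\beta[N]\le\{1+2\varepsilon+o(1)\}Mn^*$ uniformly on $K$.

If also $d(\beta)\ge\varepsilon h$, then $\tau=O(1)$ and $\Lambda=L+O(1)$, so \eqref{tail} gives $\Prob_\beta(J>k)\le2e^{-cL^2}$. As $1/b=e^L/h^2$,
\[
\E_\beta[N]\le\E_\beta[Jm]+Cb^{-1}e^{-cL^2}\le\{1+o(1)\}\,n^\circ h^2/d^2.
\]
Finally, take $\varepsilon=1/i$ and $K=[1/i,i]$. Let $i=i(b)\to\infty$ so slowly that the mean squared error bound holds and the $o(1)$ terms in the last two bounds on $\E_\beta[N]$ are below $1/i$. The resulting family has the required properties.
\end{proof}

\subsection{The sample size at almost every parameter value}

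Theorem \ref{Thm1} allows the expensive parameter values to move as $b$ decreases. To study a fixed $\beta$, we use the \textit{dyadic family}
\[
\cP(b,2^{-k},\sqrt b),\qquad\text{where }2^{-k}\le h<2^{1-k}.
\]
It lies in $\cC(b,h)$ by Theorem \ref{ThmP}. Here $\tau\le2(\eta^2/b)^2$, so $\Lambda=O(\log(1/b))$. Let $e_k(\beta)$ be the distance from $g(\beta)$ to the nearest odd multiple of $2^{-k}$. By \eqref{cost}, for small $b$ and $\beta\in K$,
\begin{equation}\label{dyadic}
\E_\beta[N]\le C\delta^{-2}\log(1/b),\qquad\delta\ge e_k(\beta)-\sqrt b.
\end{equation}
In the opposite direction, every procedure has expensive parameter values in each interval of length $3h$.

\begin{lemma}\label{Lem2}
For each $I$ there is $c>0$ with the following property. Let $(N,T)\in\cC(b,h)$, and divide a subinterval of $I$ of length $3h$ into equal closed pieces of length $r\ge24\sqrt b$. Then, throughout at least one piece,
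\[
\E_\beta[N]\ge cr^{-2}\log\{r/(12\sqrt b)\}.
\]
\end{lemma}

\begin{proof}
By the bias bound, $\mu$ increases by at least $h$ across the subinterval, and hence by at least $r/3$ across some piece. For each $\lambda$ in that piece, one of its endpoints $\lambda'$ satisfies $|\mu(\lambda')-\mu(\lambda)|\ge r/6$. Since $D(\beta,\beta')\le Cr^2$, the claim follows from \eqref{two}.
\end{proof}

\begin{theorem}\label{Thm2}
Assume \eqref{A}. Let $h(b)\to0$ be continuous, with $h\ge b^\gamma$ for some $\gamma\in(0,1/2)$. For a nonincreasing function $\omega:(0,1]\to[1,\infty)$, put
\[
Q_b(\beta)=\frac{h^2\,\E_\beta[N]}{\omega(h)\log(1/b)},\qquad\mathcal I(\omega)=\int_0^1\frac{dt}{t\sqrt{\omega(t)}}.
\]
\begin{enumerate}
\item[(i)] If $\mathcal I(\omega)<\infty$, the dyadic family has $\lim_{b\to0}Q_b(\beta)=0$ for almost every $\beta$.
\item[(ii)] If $\mathcal I(\omega)=\infty$, every family has $\limsup_{b\to0}Q_b(\beta)=\infty$ for almost every $\beta$.
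\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to work in one closed dyadic interval $I$ in the range of $g$. Fix $B\ge1$.

(i) Put $\omega_k=\omega(2^{1-k})$ and $w_k=2^{(1-k)/(2\gamma)}$. When $2^{-k}\le h<2^{1-k}$, we have $\omega_k\le\omega(h)$ and $\sqrt b\le w_k$. The part of $I$ on which $e_k<w_k+B2^{-k}\omega_k^{-1/2}$ has measure $O(2^kw_k+B\omega_k^{-1/2})$. This is summable in $k$, because $\gamma<1/2$ and $\mathcal I(\omega)<\infty$. By the Borel--Cantelli lemma and \eqref{dyadic}, $\limsup Q_b\le4C/B^2$ almost everywhere on $I$. Let $B\to\infty$ through the integers.

(ii) For large $k$, continuity lets us choose $b_k$ with $h(b_k)=h_k=2^{-k}/3$, and then $b_k\le2^{-k/\gamma}$. Let $l_k$ be the least integer with $2^{l_k}\ge B\sqrt{\omega(h_k)}$, and put $r_k=2^{-k-l_k}$. Since $\mathcal I(\omega)=\infty$, we have $\sum2^{-l_k}=\infty$.

Fix $\gamma'\in(\gamma,1/2)$, and discard the indices with $r_k<b_k^{\gamma'}$. They satisfy $2^{-l_k}<2^{k(1-\gamma'/\gamma)}$, so the sum over the remaining indices still diverges. For each large remaining $k$, apply Lemma \ref{Lem2} with $r=r_k$ to every dyadic subinterval of $I$ of length $2^{-k}$. Select one piece from each, and let $A_k$ be their union. Then $Q_{b_k}\ge cB^2$ on $A_k$, with $c$ independent of $B$.

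Let $P$ be normalized Lebesgue measure on $I$, so that $P(A_k)=2^{-l_k}$. Take $j<k$. If $k\ge j+l_j$, then $A_j$ is a union of dyadic intervals of length $2^{-k}$, and $P(A_j\cap A_k)=P(A_j)P(A_k)$. Otherwise $A_j$ is contained in a union of such intervals of total probability $2^{j-k}$, and $P(A_j\cap A_k)\le2^{j-k}P(A_k)$. The variance of $\sum_{k\le n}\mathbb I(A_k)$ is therefore at most three times its mean, and the mean diverges. By Chebyshev's inequality, almost every point of $I$ lies in infinitely many $A_k$. Let $B\to\infty$ through the integers.
\end{proof}

When no rate is prescribed for the bias, the answer takes the following form.

\begin{corollary}\label{Cor}
Assume \eqref{A}, and consider procedures with $\V_\beta[T]\le b$ for all $\beta$.
\begin{enumerate}
\item[(i)] Given any function $\kappa(b)\to\infty$ as $b\to0$, there are such procedures whose bias tends to zero uniformly in $\beta$ and for which $\E_\beta[N]=o\{\kappa(b)\log(1/b)\}$ at almost every $\beta$.
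\item[(ii)] If the bias tends to zero at each $\beta$, then $\E_\beta[N]/\log(1/b)\to\infty$ at every $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose a continuous $h\to0$ with $h\ge\max\{b^{1/4},\kappa^{-1/3}\}$ for small $b$, and apply Theorem \ref{Thm2}(i) with $\omega(t)=1/t$. For (ii), fix $\beta'\ne\beta$. The left side of \eqref{two} has a positive limit, so $\liminf\E_\beta[N]/\log(1/b)\ge1/D(\beta,\beta')$. Let $\beta'\to\beta$.
\end{proof}

\subsection{The exceptional parameter values}

The null set in these results cannot be removed. The last theorem determines its size.

\begin{theorem}\label{Thm3}
Assume \eqref{A} and \eqref{regime}.
\begin{enumerate}
\item[(i)] For every family, the set $\{\beta:\limsup_{b\to0}\E_\beta[N]/n^*\ge1\}$ contains a dense $G_\delta$ set.
\item[(ii)] Let $h=b^\gamma$ and $0<2\gamma<s\le1$. For every family, the set
\[
\mathcal E_s=\left\{\beta:\limsup_{b\to0}\frac{\log\E_\beta[N]}{\log(1/b)}\ge s\right\}
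\]
has Hausdorff dimension at least $2\gamma/s$. Equality holds for the dyadic family.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sets $\{\beta:\E_\beta[N]\le(1-1/i)n^*\text{ for all }b\le1/i\}$ are closed by lower semicontinuity. By \eqref{avg}, none contains an interval. Their union over large $i$ contains every $\beta$ at which the upper limit is less than $1$, so Baire's theorem applies.

(ii) We use the following bound (Falconer, 2003, Example 4.6). Suppose that, in a nested construction of closed intervals with lengths tending to zero, each interval of level $i-1$ contains at least $q_i\ge2$ intervals of level $i$, separated by gaps of at least $\epsilon_i$, where $\epsilon_i$ is strictly decreasing. Then the limit set has Hausdorff dimension at least
\begin{equation}\label{falc}
\liminf_{i\to\infty}\frac{\log(q_1\cdots q_{i-1})}{-\log(q_i\epsilon_i)}.
\end{equation}

Define $b_k$ by $3b_k^\gamma=2^{-k}$, and let $r_k$ be the power of $2$ in $[24b_k^{s/2},48b_k^{s/2})$. Then $\log_2(1/r_k)\sim ks/(2\gamma)$. Fix a closed dyadic interval $I$ in the range of $g$. For large $k$, Lemma \ref{Lem2} gives, in each dyadic subinterval of length $2^{-k}$, a piece of length $r_k$ on which $\E_\beta[N]\ge cb_k^{-s}$ at $b=b_k$.

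Choose large $k_0<k_1<\cdots$, growing so fast that $q_i=2^{k_i-1}r_{k_{i-1}}\ge2$ and $k_i/k_{i-1}\to\infty$. Start with one piece for $k_0$. Divide each piece of level $i-1$ into dyadic intervals of length $2^{-k_i}$, and keep the selected piece in every second one. The gaps are at least $\epsilon_i=2^{-k_i}$, and the limit set is contained in $\mathcal E_s$. Since $\log_2q_{i-1}\sim k_{i-1}$ and $q_i\epsilon_i=r_{k_{i-1}}/2$, the quantity \eqref{falc} is at least $2\gamma/s$.

For the dyadic family, let $2\gamma<s'<s$. If $\beta\in\mathcal E_s\cap K$, then \eqref{dyadic} shows that $\delta\le b^{s'/2}$ for arbitrarily small $b$. Hence $e_k(\beta)\le C2^{-ks'/(2\gamma)}$ for infinitely many $k$. For each $k$, this condition confines $g(\beta)$ to $O(2^k)$ intervals of length $O(2^{-ks'/(2\gamma)})$. The series $\sum_k2^k2^{-kts'/(2\gamma)}$ converges for $t>2\gamma/s'$, so the dimension is at most $2\gamma/s'$. Let $s'\uparrow s$.
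\end{proof}

\section{Illustrations}\label{Illu}

\subsection{The mean, variance, rate and survival probability}

The four functions studied by Hu, Alanazi and Wang (2023) all satisfy \eqref{A}. They enter our results only through $v(\beta)$, which is listed in Table \ref{Tab1}.

\begin{table}[h!]
\centering
\caption{Four functions of the gamma scale parameter}\label{Tab1}
\smallskip
\begin{tabular}{lcc}
\hline
Parameter & $g(\beta)$ & $v(\beta)$\\
\hline
Mean & $\alpha\beta$ & $\alpha\beta^2$\\
Variance & $\alpha\beta^2$ & $4\alpha\beta^4$\\
Rate & $1/\beta$ & $1/(\alpha\beta^2)$\\
Survival probability & $\Prob_\beta(X>x_0)$ & $(x_0/\beta)^{2\alpha}e^{-2x_0/\beta}/\{\alpha\Gamma(\alpha)^2\}$\\
\hline
\end{tabular}
\end{table}

For example, allow a bias of $h=b^{1/4}$. In each of the four problems, the benchmark $n^*=v/b$ is then replaced by $n^\circ=vb^{-1/2}\log(1/b)$, and the theorems say the following.
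\begin{enumerate}
\item[(a)] The smallest possible limiting median of $\E_\beta[N]/n^\circ$ over the parameter is $4$, and the smallest upper quartile is $16$.
\item[(b)] With the cap $M=4$, the expected sample size can be made $o(n^*)$ on a limiting proportion $1/2$ of the parameter values. By \eqref{avg}, no larger proportion is possible.
\item[(c)] For each $\varepsilon>0$, the dyadic family has $\E_\beta[N]=o\{b^{-1/2}\log^{3+\varepsilon}(1/b)\}$ at almost every $\beta$. For any family, the bound $O\{b^{-1/2}\log^3(1/b)\}$ holds only on a null set.
\item[(d)] The least possible Hausdorff dimension of $\mathcal E_1$ is $1/2$.
\end{enumerate}

\subsection{The variance of a normal population}

Let $Y_1,Y_2,\ldots$ be independent normal observations with unknown mean and variance $\sigma^2$. As used by Zacks and Khan (2011), the variables $\frac{i}{i+1}(Y_{i+1}-\bar Y_i)^2$ are independent $\Gamma(1/2,2\sigma^2)$ with mean $\sigma^2$. Our procedures therefore estimate $\sigma^2$ at the cost of one extra observation, with $v=2\sigma^4$.

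The lower bounds carry over at each fixed value of the mean. Indeed, the squared deviations from that value are $\Gamma(1/2,2\sigma^2)$, and their signs are an independent randomization. So the results of Section \ref{Opt} also hold for this problem.

\section{Conclusions}\label{Conc}

When only the variance is bounded and the bias is allowed to vanish more slowly than the standard deviation, $n^*$ remains a lower bound on average and, along a subsequence, on a residual set of parameter values. At a typical parameter value in the sense of measure, the optimal scale is the smaller quantity $n^\circ$. Theorem \ref{Thm1} gives the exact asymptotic trade-off between this saving and the largest cost that one accepts.

The procedures are intended for situations in which agreement between repetitions is wanted to a finer tolerance than accuracy. Their variance and bias guarantees are exact, for all sufficiently small $b$ in the capped case. The statements about sample size are first-order limits. Convergence may be slow, since on the plateaus the term $\log(40j^3)$ in \eqref{suff} is of order $\log L$ against a main term $L$, and we have not studied finite-sample performance numerically. The case in which $h^2/b$ stays bounded, and the case of an unknown shape, are not covered.

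\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Baker, A. and Schmidt, W. M. (1970). Diophantine approximation and Hausdorff dimension. \textit{Proc. London Math. Soc.} 21, 1--11.

Birnbaum, A. and Healy, W. C. (1960). Estimates with prescribed variance based on two-stage sampling. \textit{Ann. Math. Statist.} 31, 662--676.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. \textit{Ann. Statist.} 1, 862--871.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \textit{Ann. Statist.} 51, 1510--1533.

Falconer, K. (2003). \textit{Fractal Geometry: Mathematical Foundations and Applications}, 2nd ed. Wiley.

Grambsch, P. (1983). Sequential sampling based on the observed Fisher information to guarantee the accuracy of the maximum likelihood estimator. \textit{Ann. Statist.} 11, 68--77.

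Gr\"unwald, P. D. (2023). The e-posterior. \textit{Phil. Trans. R. Soc. A} 381. arXiv:2301.01335.

Hammersley, J. M. (1950). On estimating restricted parameters. \textit{J. Roy. Statist. Soc. B} 12, 192--240.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. arXiv:2406.02628.

Hu, J., Alanazi, I. and Wang, Z. (2023). Estimating a function of the scale parameter in a gamma distribution with bounded variance. arXiv:2310.18858.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. \textit{Proc. 54th ACM Symposium on Theory of Computing}.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \textit{Univ. California Publ. Statist.} 1, 277--330.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \textit{Ann. Statist.} 23, 824--835.

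Mahmoudi, E. and Roughani, G. (2015). Bounded risk estimation of the scale parameter of a gamma distribution in a two-stage sampling procedure. \textit{Sequential Anal.} 34, 25--38.

Robbins, H. (1970). Sequential estimation of an integer mean. In \textit{Scientists at Work: Festschrift in Honour of Herman Wold}. Almqvist and Wiksell.

Tahir, M. (1989). An asymptotic lower bound for the local minimax regret in sequential point estimation. \textit{Ann. Statist.} 17, 1335--1346.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \textit{Ann. Math. Statist.} 18, 215--230.

Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \textit{Ann. Statist.} 5, 984--995.

Zacks, S. and Khan, R. A. (2011). Two-stage and sequential estimation of the scale parameter of a gamma distribution with fixed-width intervals. \textit{Sequential Anal.} 30, 297--307.

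\endgroup

\end{document}
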